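# Asymptotically maximal privacy at zero quantum capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the number of input qubits, how large the private capacity of a channel with zero unassisted quantum capacity can be. Wu and Wang used private channels, whose Choi operators are private states, to send $n$ private bits with quantum capacity of order $1/n$ on $n+2n\log n$ input qubits. We show how far this separation can be improved, in three steps. First, we give a single-use criterion for zero quantum capacity that includes all PPT channels and is stable under tensor products. Second, we apply it to slightly noisy private channels. We obtain explicit channels with quantum capacity exactly zero and private capacity at least $n$ on $2n+O(\log n)$ qubits. By an inequality of Leung, Li, Smith and Smolin, $2n$ qubits are necessary. Third, we prove that the noise cannot be omitted: for $\delta\le 1/8$, the smallest exactly private channel with an $n$-bit key and quantum capacity at most $\delta$ has $2n+\log(1/\delta)$ input qubits, up to an additive error of two.

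## I. Introduction

### A. Background and Motivation

A channel can transmit secrets without being able to transmit qubits. This was discovered by Horodecki, Horodecki, Horodecki and Oppenheim [2], who approximated private states by states with positive partial transpose (PPT). It is also the source of the superactivation effect of Smith and Yard [4]. To measure the size of the phenomenon, let $\mathcal Q$ and $\mathcal P$ denote the unassisted quantum and private capacities, and put
$$
P_0(m):=\sup\{\mathcal P(\mathcal N^{A\to B}):\ \mathcal Q(\mathcal N)=0,\ \log d_A\le m\}.
$$
Leung, Li, Smith and Smolin [5] proved that every channel satisfies
$$
\mathcal P(\mathcal N)\le \tfrac12\big(\log d_A+\mathcal Q(\mathcal N)\big). \tag{1}
$$
Hence $P_0(m)\le m/2$. They also constructed channels with $\mathcal P=\frac12\log d_A$ and $\mathcal Q\le1$. They showed, however, that these channels have quantum capacity at least about $0.61$ in large dimension, so the construction gives no lower bound on $P_0$.

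Wu and Wang [1] sought to remove this constant. Their channels have $\mathcal P=n$ and $\mathcal Q=1/n$. The exact value $1/n$ rests on the spin alignment conjecture, while their transposition bound gives $O(1/n)$ without it. The input has $n+2n\log n$ qubits, so (1) is met only up to a logarithmic factor, and the quantum capacity remains positive.

For exactly zero capacity, the known lower bounds come from PPT approximations of private states [2], [3], [6], [7]. Tensor powers of a single example show that $P_0(m)$ grows linearly. To our knowledge, none of these constructions gives a slope above $1/3$.

Other mechanisms for zero capacity were found recently. The observable shadowing criterion of Zhu and Wang [8], developed further by Hirche [9], also forces $\mathcal P=0$. A generalized PPT criterion [11] shows that a family of non-PPT channels from [10] has $\mathcal Q=0<\mathcal P$. Those channels are four-dimensional, with a certified private rate of about $10^{-2}$ bits. Thus zero capacity with privacy is already known to occur beyond PPT. Our question is whether it can reach the limit set by (1).

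### B. Our Contributions

There are three results.

*a) A criterion for zero quantum capacity.* We compare the second moments of the receiver's observables with those of a PPT model. The comparison is allowed to fail on some components of the model, provided that the logarithms of the gains and losses balance.

**Theorem I.1** (Informal; see Theorem III.2). *Channels with a weighted PPT certificate have zero quantum capacity. They include all PPT channels and are closed under tensor products.*

*b) The largest private capacity at zero quantum capacity.* We extend the private channel of [1] to large keys. We then show that a small amount of noise removes all of its quantum capacity, at a cost of less than one private bit.

**Theorem I.2** (Section IV-C). *For every integer $n\ge1$ there is an explicit channel $\mathcal M_n$, with equal input and output dimensions, such that*
$$
\mathcal Q(\mathcal M_n)=0,\qquad \mathcal P(\mathcal M_n)\ge n,\qquad \log d_A\le 2n+2\log n+2\log\log(32n)+26 .
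$$
*Consequently, as $m\to\infty$,*
$$
\frac m2-\log m-\log\log m-O(1)\ \le\ P_0(m)\ \le\ \frac m2 .
$$

The channels $\mathcal M_n$ are neither PPT nor anti-degradable.

*c) The limit of exactly private channels.* We also find how much can be gained within the class considered in [1].

**Theorem I.3** (Section V). *Every private channel with key dimension $K\ge2$ and input shield dimension $d$ satisfies*
$$
\mathcal Q\ge\frac{(K-1)\log e}{2(d+K-2)} .
$$
*When $d\ge K$ is a power of two, there is one with $\mathcal Q\le (K-1)(\log e)/d$.*

For a one-bit key the lower bound is about $0.72/d$. So no private channel with the same input shield improves on the value $1/d$ of [1] by more than a factor $2\ln2$.

### C. Organization of This Paper

- **Section II** fixes notation and introduces the private channels and operator-valued kernels that we use.
- **Section III** proves the zero-capacity criterion.
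- **Section IV** verifies it for noisy private channels and proves Theorem I.2.
- **Section V** treats exactly private channels.

## II. Preliminary

**Notation.**

- All Hilbert spaces are finite-dimensional. We write $\mathcal B(A)$ for the operators on $A$ and $d_A$ for its dimension.
- $\mathcal N^\dagger$ is the adjoint of a channel $\mathcal N$, and $\|X\|_2^2=\operatorname{tr}X^\dagger X$.
- $\log$ has base two, $h$ is the binary entropy, $S$ is the von Neumann entropy, and $D$ is the relative entropy.
- Inverses of positive operators are taken on their supports.

### A. Capacities and entropy inequalities

Let $\mathcal Q^{(1)}(\mathcal N)$ be the maximum of $I(R\rangle B)=S(B)-S(RB)$ over the outputs of $id^R\otimes\mathcal N$ on pure states. The coding theorems [12] state that
$$
\mathcal Q(\mathcal N)=\sup_k\tfrac1k\mathcal Q^{(1)}(\mathcal N^{\otimes k}),\qquad \mathcal P(\mathcal N)\ge I(X;B)-I(X;E).
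$$
Here $X$ labels any input ensemble, and $E$ is the environment of a Stinespring dilation.

We use two standard estimates. If the support of a state $\sigma^B$ contains that of $\rho^B$, then
$$
I(R\rangle B)_\rho\le D(\rho^{RB}\|\mathbb I\otimes\sigma)\le\log\operatorname{tr}\big[(\rho^{RB})^2(\mathbb I\otimes\sigma^{-1})\big]. \tag{2}
$$
The first step is $D(\rho^B\|\sigma)\ge0$. The second is Jensen's inequality in the two eigenbases.

Next, let $\{P_b\}$ be a projective measurement and $p_b=\operatorname{tr}P_b\rho$. Then
$$
S(\rho)\le S\Big(\sum_bP_b\rho P_b\Big)\le S(\rho)+H(p). \tag{3}
$$
The upper bound follows from concavity applied to $\rho=\sum_b\sqrt\rho P_b\sqrt\rho$, whose terms have the same spectra as the $P_b\rho P_b$.

### B. Private channels

Write $A=a_0A_0$ and $B=b_0B_0$. The key systems $a_0,b_0$ have dimension $K$, and the input shield $A_0$ has dimension $d$. Following [1], a channel is *private* if its normalized Choi operator is a private state [2], that is,
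$$
\gamma=\frac1K\sum_{x,y}|xx\rangle\langle yy|^{a_0b_0}\otimes U_x\,\omega\,U_y^\dagger \tag{4}
$$
for a state $\omega$ and unitaries $U_x$ on $A_0B_0$. We put $\Pi_x=|x\rangle\langle x|\otimes\mathbb I$, and write $Z_{xy}$ for the blocks of an operator with respect to the key.

Let $d$ be a power of two, and label a basis of $A_0\cong B_0$ by the field $\mathbb F_d$. Label the key by a set $\mathcal X\subseteq\mathbb F_d$ of size $K\ge2$. Define $\mathcal F_{K,d}$ by the Kraus operators
$$
C_{uv}=\frac1{\sqrt d}\sum_{x\in\mathcal X}|x,\ u+(x+1)v\rangle\langle x,\ u+xv|,\qquad u,v\in\mathbb F_d .
$$
For $\mathcal X=\{0,1\}$ these are $d^{-1/2}(|0j\rangle\langle0i|+|1i\rangle\langle1j|)$, with $i=u$ and $j=u+v$. This is the channel studied in [1, Section IV].

**Lemma II.1.** *$\mathcal F=\mathcal F_{K,d}$ is a private channel. It acts by*
$$
\mathcal F(Z)_{xx}=\operatorname{tr}(Z_{xx})\frac{\mathbb I}{d},\qquad \mathcal F(Z)_{xy}=\frac1d\,\pi_{xy}(Z_{xy})\quad(x\ne y), \tag{5}
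$$
*where $\pi_{xy}$ permutes the $d^2$ entries of a matrix. The environment's state on input $\Pi_x/d$ does not depend on $x$. In particular, $\mathcal P(\mathcal F)\ge\log K$.*

*Proof.* For distinct $s,t\in\mathbb F_d$, the map $(u,v)\mapsto(u+sv,u+tv)$ is a bijection of $\mathbb F_d^2$.

The choice $(s,t)=(x,x+1)$ gives the diagonal blocks in (5), and hence trace preservation. It also gives (4), with $\omega=\mathbb I/d^2$ and $U_x|u,v\rangle=|u+xv,\,u+(x+1)v\rangle$. Finally, it shows that the environment's matrix entries are
$$
\operatorname{tr}[C_{uv}(\Pi_x/d)C_{u'v'}^\dagger]=\delta_{uu'}\delta_{vv'}/d^2 .
$$
The choices $(s,t)=(x,y)$ and $(x+1,y+1)$ give the off-diagonal blocks. The uniform ensemble $\{\Pi_x/d\}$ has $I(X;B)=\log K$ and $I(X;E)=0$. ∎

### C. Kernels

A *kernel* is a map $\mathsf G:\mathcal B(B)\times\mathcal B(B)\to\mathcal B(A)$ that is antilinear in its first argument and linear in its second. We call it

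- *positive*, written $\mathsf G\succeq0$, if the block matrix $[\mathsf G(X_j,X_k)]_{j,k}$ is positive semidefinite for every finite family $(X_j)$;
- *copositive* if the same holds for $[\mathsf G(X_k,X_j)]_{j,k}$;
- *PPT* if it is both positive and copositive;
- *decomposable* if it is the sum of a positive and a copositive kernel.

A decomposable kernel satisfies $\mathsf G(X,X)\ge0$ for every $X$.

Tensor products are defined by
$$
(\mathsf G\otimes\mathsf G')(X\otimes X',Y\otimes Y')=\mathsf G(X,Y)\otimes\mathsf G'(X',Y').
$$
By sesquilinearity, positivity and copositivity can each be tested on a single basis of $\mathcal B(B)$. Using a product basis, we see that both properties are preserved under tensor products.

For a linear map $g:\mathcal B(B)\to\mathcal B(A)$, define
$$
\mathsf L_g(X,Y)=g(X)^\dagger g(Y),\qquad \mathsf R_g(X,Y)=g(Y)g(X)^\dagger,\qquad \mathsf H_g(X,Y)=\operatorname{tr}[g(X)^\dagger g(Y)]\,\mathbb I .
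$$
For a channel $\mathcal N^{A\to B}$, define
$$
\mathsf S_{\mathcal N}(X,Y)=\mathcal N^\dagger(X^\dagger Y),\qquad \mathsf T_{\mathcal N}=\mathsf L_{\mathcal N^\dagger}.
$$
The first records second moments of the receiver's observables, and the second records products of first moments. Both are multiplicative under tensor products of channels.

**Lemma II.2.**

*(a) $\mathsf L_g$ and $\mathsf H_g\pm\mathsf R_g$ are positive. $\mathsf R_g$ and $\mathsf H_g\pm\mathsf L_g$ are copositive. In particular, $\mathsf H_g$ is PPT.*

*(b) For a probability vector $(p_i)$, and for $t>0$,*
$$
\sum_ip_i\mathsf L_{g_i}-\mathsf L_{\sum_ip_ig_i}=\sum_{i<j}p_ip_j\,\mathsf L_{g_i-g_j}, \tag{6}
$$
$$
\mathsf L_{g-g'}\preceq(1+t)\mathsf L_g+(1+t^{-1})\mathsf L_{g'}. \tag{7}
$$

*(c) (Kadison–Schwarz inequality.) $\mathsf S_{\mathcal N}\succeq\mathsf T_{\mathcal N}$ for every channel $\mathcal N$.*

*(d) If $\mathsf G$ is copositive, then for all $X_j\in\mathcal B(B)$ and $\phi_j\in A$,*
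$$
\sum_{j,k}\langle\phi_j|\mathsf G(X_j,X_k)|\phi_k\rangle\le\sum_{j,k}\langle\phi_k|\mathsf G(X_j,X_j)|\phi_k\rangle .
$$

*Proof.* (a) Put $Z_j=g(X_j)$. The block matrices $[Z_j^\dagger Z_k]$ and $[Z_jZ_k^\dagger]$ are positive semidefinite, which handles $\mathsf L_g$ and $\mathsf R_g$. Given vectors $\phi_j$, set $t_{\mu\nu\kappa}=\sum_k(Z_k)_{\mu\nu}(\phi_k)_\kappa$. Then
$$
\sum_{j,k}\big\langle\phi_j\big|\operatorname{tr}(Z_j^\dagger Z_k)\mathbb I\pm Z_kZ_j^\dagger\big|\phi_k\big\rangle=\frac12\sum_{\mu,\nu,\kappa}|t_{\mu\nu\kappa}\pm t_{\kappa\nu\mu}|^2\ge0 .
$$
So $\mathsf H_g\pm\mathsf R_g$ is positive. Replacing each $Z_j$ by $Z_j^\dagger$ shows that $\mathsf H_g\pm\mathsf L_g$ is copositive.

(b) Identity (6) follows by expansion. The two sides of (7) differ by $\mathsf L_{\sqrt t\,g+g'/\sqrt t}$.

(c) If $V$ is a Stinespring isometry, then
$$
(\mathsf S_{\mathcal N}-\mathsf T_{\mathcal N})(X,Y)=V^\dagger(X\otimes\mathbb I)^\dagger(\mathbb I-VV^\dagger)(Y\otimes\mathbb I)V .
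$$

(d) For $j<k$, apply copositivity to the family $(X_j,X_k)$ and the vector $(\phi_k,-\phi_j)$. This gives
$$
2\operatorname{Re}\langle\phi_j|\mathsf G(X_j,X_k)|\phi_k\rangle\le\langle\phi_k|\mathsf G(X_j,X_j)|\phi_k\rangle+\langle\phi_j|\mathsf G(X_k,X_k)|\phi_j\rangle .
$$
Sum over $j<k$, and add the terms with $j=k$ to both sides. ∎

Part (d) is the familiar fact that PPT implies the reduction criterion [13], written for kernels.

## III. A criterion for zero quantum capacity

In this section we give a condition on one use of a channel that rules out positive coherent information at every block length. Variances of the receiver's observables were used to prove incapacity in [8], [9], where they are compared with estimators available to the environment. Here they are compared with a PPT kernel, which leaves room for privacy.

**Definition III.1.** A *weighted PPT certificate* for $\mathcal N$ is a finite list of positive kernels $\mathsf G_i$ and real weights $w_i$ such that:

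- **(C1)** $\mathsf U:=\sum_i\mathsf G_i$ is PPT, and $\mathsf U\succeq\mathsf T_{\mathcal N}$;
- **(C2)** $\mathsf W:=\sum_iw_i\mathsf G_i$ is decomposable;
- **(C3)** $\mathsf S_{\mathcal N}\succeq\sum_ie^{w_i}\mathsf G_i$.

If all weights vanish, this asks for a PPT kernel between $\mathsf T_{\mathcal N}$ and $\mathsf S_{\mathcal N}$. A negative weight allows $\mathsf S_{\mathcal N}$ to contain only a small fraction of some component of $\mathsf U$. Condition (C2) charges just the logarithm of that fraction.

**Theorem III.2.** *Every PPT channel has a weighted PPT certificate. If two channels have certificates, so does their tensor product. Every channel with a certificate has zero quantum capacity.*

We first bound one use of the channel and then treat tensor products.

### A. Bound on the coherent information

**Proposition III.3.** *If $\mathcal N$ has a weighted PPT certificate, then $\mathcal Q^{(1)}(\mathcal N)=0$.*

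*Proof.* Since $e^w\ge1+w$, conditions (C3) and (C2) give
$$
\mathcal N^\dagger(X^\dagger X)\ge\mathsf U(X,X)+\mathsf W(X,X)\ge\mathsf U(X,X)\qquad\text{for all }X .
$$
Combining this with (C1) and Lemma II.2(d), we obtain, for all $X_j$ and $\phi_j$,
$$
\Big\|\sum_j\mathcal N^\dagger(X_j)\phi_j\Big\|^2\le\sum_{j,k}\langle\phi_j|\mathsf U(X_j,X_k)|\phi_k\rangle\le\sum_{j,k}\langle\phi_k|\mathcal N^\dagger(X_j^\dagger X_j)|\phi_k\rangle . \tag{8}
$$

Let $\sum_j|j\rangle^R\otimes\phi_j$ be a unit vector, and let $\rho^{RB}$ be the corresponding output. For an operator $O=\sum_{i,j}|i\rangle\langle j|\otimes O_{ij}$ on $RB$, we have
$$
\operatorname{tr}O\rho^{RB}=\sum_i\Big\langle\phi_i\Big|\sum_j\mathcal N^\dagger(O_{ij})\phi_j\Big\rangle .
$$
Apply Cauchy–Schwarz with $\sum_i\|\phi_i\|^2=1$, and then apply (8) for each $i$:
$$
|\operatorname{tr}O\rho^{RB}|^2\le\sum_{i,j}\operatorname{tr}\big[\rho^BO_{ij}^\dagger O_{ij}\big]=\operatorname{tr}\big[O^\dagger O(\mathbb I\otimes\rho^B)\big]. \tag{9}
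$$
Choose $O=\rho^{RB}(\mathbb I\otimes(\rho^B)^{-1})$, and put $\Gamma=\operatorname{tr}[(\rho^{RB})^2(\mathbb I\otimes(\rho^B)^{-1})]$. Then (9) reads $\Gamma^2\le\Gamma$. By (2), $I(R\rangle B)\le\log\Gamma\le0$. A product input attains zero. ∎

### B. Tensor products

*Proof of Theorem III.2.* Let $\mathcal N$ be PPT. Then $\mathcal N^\dagger$ is completely copositive. Applying this to the positive matrix $[X_j^\dagger X_k]$ shows that $\mathsf S_{\mathcal N}$ is copositive. By Lemma II.2(c), the single kernel $\mathsf S_{\mathcal N}$ with weight zero is a certificate.

Next, let $(\mathsf G_i,w_i)$ and $(\mathsf G'_j,w'_j)$ be certificates for $\mathcal N$ and $\mathcal N'$. We claim that $(\mathsf G_i\otimes\mathsf G_j',\ w_i+w_j')$ is a certificate for $\mathcal N\otimes\mathcal N'$.

- The sum of these kernels is $\mathsf U\otimes\mathsf U'$. It is PPT and dominates $\mathsf T_{\mathcal N}\otimes\mathsf T_{\mathcal N'}$, which gives (C1).
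- The weighted sum is $\mathsf W\otimes\mathsf U'+\mathsf U\otimes\mathsf W'$. The tensor product of a decomposable kernel with a PPT kernel is decomposable, which gives (C2).
- Condition (C3) is the tensor product of two inequalities between positive kernels.

Hence, if $\mathcal N$ has a certificate, Proposition III.3 applies to every $\mathcal N^{\otimes k}$. Therefore $\mathcal Q(\mathcal N)=0$. ∎

**Remark III.4.** By convexity, (9) also holds for mixed inputs. Take $O=(id\otimes\mathcal D^\dagger)(\Phi_M)$, where $\mathcal D$ is a decoder and $\Phi_M$ is maximally entangled of rank $M$. Since $O^2\le O$, the right side of (9) is at most $1/M$. So no number of uses of a certified channel transmits an $M$-dimensional system with entanglement fidelity above $M^{-1/2}$.

## IV. Noisy private channels with zero quantum capacity

In this section we address the following question.

> Can a small amount of noise remove all the quantum capacity of a private channel whose shield is only slightly larger than its key?

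Let $\mathcal N$ be any channel from $A=a_0A_0$ to a system $B$. The channel
$$
\Delta(\rho)=\sum_x\operatorname{tr}(\Pi_x\rho)\,\Pi_x/d
$$
measures the key and randomizes the shield. It is unital and self-adjoint. We measure the difference between $\mathcal N$ and $\mathcal N\circ\Delta$ by
$$
\theta(\mathcal N):=d_B\sup_{X\ne0}\frac{\|\mathcal N^\dagger(X)-\Delta(\mathcal N^\dagger(X))\|_2^2}{\|X\|_2^2}.
$$
By (5),
$$
\theta(\mathcal F_{K,d})=Kd\cdot d^{-2}=K/d. \tag{10}
$$
The noisy version of $\mathcal N$ is
$$
\mathcal N_\varepsilon(\rho):=(1-2\varepsilon)\,\mathcal N(\rho)+\varepsilon\,\mathcal N(\Delta(\rho))+\varepsilon\operatorname{tr}(\rho)\frac{\mathbb I}{d_B}. \tag{11}
$$

**Theorem IV.1.** *Suppose that $0<\varepsilon\le1/8$ and*
$$
\sqrt{\theta(\mathcal N)}\le\frac{\varepsilon}{70\log(1/\varepsilon)}. \tag{12}
$$
*Then $\mathcal N_\varepsilon$ has a weighted PPT certificate. In particular, $\mathcal Q(\mathcal N_\varepsilon)=0$.*

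Throughout the proof, put $\ell=\log(1/\varepsilon)\ge3$ and $\tau(X)=\operatorname{tr}(X)/d_B$. Define linear maps from $\mathcal B(B)$ to $\mathcal B(A)$ by
$$
c(X)=\tau(X)\mathbb I,\qquad f=\Delta\circ\mathcal N^\dagger-c,\qquad r=\mathcal N^\dagger-\Delta\circ\mathcal N^\dagger .
$$
The three channels mixed in (11) have adjoints $c+f+r$, $c+f$ and $c$. Thus
$$
\mathcal N_\varepsilon^\dagger=c+(1-\varepsilon)f+(1-2\varepsilon)r .
$$
The values of $c$ and $f$ lie in the commutative $*$-algebra spanned by the $\Pi_x$. Also, $r(\mathbb I)=0$. We abbreviate $\mathsf S=\mathsf S_{\mathcal N_\varepsilon}$ and $\mathsf T=\mathsf T_{\mathcal N_\varepsilon}$.

### A. Two variance estimates

The first estimate bounds from below the variance created by the noise.

**Lemma IV.2.** *Under the hypotheses of Theorem IV.1,*
$$
\mathsf S-\mathsf T\ \succeq\ \frac\varepsilon4\,\mathsf L_f+\frac\varepsilon4\,\mathsf L_r+\frac{4900\,\ell^2}{\varepsilon}\,\mathsf H_r. \tag{13}
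$$

*Proof.* Let $\mathsf S_1,\mathsf S_2,\mathsf S_3$ be the second-moment kernels of the three channels in (11). Lemma II.2(c) gives $\mathsf S_1\succeq\mathsf L_{c+f+r}$ and $\mathsf S_2\succeq\mathsf L_{c+f}$.

For the third, write $X_0=X-\tau(X)\mathbb I$. Then
$$
(\mathsf S_3-\mathsf L_c)(X,Y)=\tau(X_0^\dagger Y_0)\mathbb I,\qquad \|r(X)\|_2^2=\|r(X_0)\|_2^2\le\theta(\mathcal N)\,\tau(X_0^\dagger X_0).
$$
Both $\mathsf S_3-\mathsf L_c$ and $\mathsf H_r$ are scalar sesquilinear forms multiplied by $\mathbb I$. For such kernels, an inequality at $X=Y$ is already an inequality in the order $\preceq$. So (12) gives
$$
\mathsf S_3\succeq\mathsf L_c+\frac{4900\ell^2}{\varepsilon^2}\mathsf H_r .
$$

Average the three bounds and use (6):
$$
\mathsf S-\mathsf T\succeq\varepsilon(1-2\varepsilon)(\mathsf L_r+\mathsf L_{f+r})+\varepsilon^2\mathsf L_f+\frac{4900\ell^2}{\varepsilon}\mathsf H_r .
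$$
By (7) with $t=2$, we have $\mathsf L_f\preceq3\mathsf L_{f+r}+\frac32\mathsf L_r$. Hence $\mathsf L_r+\mathsf L_{f+r}\succeq\frac13\mathsf L_f+\frac12\mathsf L_r$. The claim follows from $1-2\varepsilon\ge3/4$. ∎

The second estimate bounds how much must be added to $\mathsf T$ to make it PPT. The construction imitates an experimenter who measures the key with probability $1-\eta$, and otherwise estimates $r$ by a random measurement. The combination $\mathsf L_r+\mathsf R_r+\mathsf H_r$ that appears is modelled on the second moment of classical shadows [14].

**Lemma IV.3.** *For $0<\eta\le\varepsilon$, there is a kernel $\mathsf G$ such that $\mathsf T+\mathsf G$ is PPT and*
$$
0\preceq\mathsf G\preceq\overline{\mathsf G}:=2\eta\,\mathsf L_f+\frac2\eta\,\mathsf L_r+\frac2\eta\,\mathsf H_r. \tag{14}
$$

*Proof.* Put $\alpha=(1-\varepsilon)/(1-\eta)\le1$ and $\beta=(1-2\varepsilon)/\eta\le1/\eta$. Define
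$$
\mathsf G=\eta(1-\eta)\,\mathsf L_{\alpha f-\beta r}+\eta\beta^2(\mathsf H_r+\mathsf R_r).
$$
Lemma II.2(a) gives $0\preceq\mathsf H_r+\mathsf R_r\preceq2\mathsf H_r$. Together with (7) at $t=1$, this proves (14). In particular, $\mathsf T+\mathsf G$ is positive.

Now let $g_1=c+\alpha f$ and $g_2=c+\beta r$, so that $\mathcal N_\varepsilon^\dagger=(1-\eta)g_1+\eta g_2$. By (6),
$$
\mathsf T+\mathsf G=(1-\eta)\mathsf L_{g_1}+\eta\mathsf L_{g_2}+\eta\beta^2(\mathsf H_r+\mathsf R_r).
$$
For any $g$, the operator $(\mathsf L_g-\mathsf R_g)(X,Y)$ is the commutator $[g(X)^\dagger,g(Y)]$. This vanishes for $g_1$, whose values lie in a commutative $*$-algebra. Since $c$ takes scalar values, we also have $\mathsf L_{g_2}-\mathsf R_{g_2}=\beta^2(\mathsf L_r-\mathsf R_r)$. Therefore
$$
\mathsf T+\mathsf G=(1-\eta)\mathsf R_{g_1}+\eta\mathsf R_{g_2}+\eta\beta^2(\mathsf H_r+\mathsf L_r),
$$
which is copositive by Lemma II.2(a). ∎

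### B. The certificate

The two estimates do not fit together directly. The coefficient of $\mathsf L_r$ is $2/\eta$ in (14), but only $\varepsilon/4$ in (13). The weights resolve this mismatch. Its logarithm is $O(\ell)$, and it can be paid for with $\mathsf H_r$, because $\mathsf H_r-\mathsf L_r$ is copositive.

*Proof of Theorem IV.1.* Set
$$
w=4\ell,\qquad \eta=\frac{\varepsilon}{24w},\qquad \mathsf E=w\Big(2\eta\,\mathsf L_f+\frac4\eta\,\mathsf H_r\Big),
$$
and take $\mathsf G$ from Lemma IV.3. We show that the positive kernels $\mathsf T,\mathsf G,\mathsf E$, with respective weights $0,-w,1$, form a certificate.

*Condition (C1).* The kernels $\mathsf L_f=\mathsf R_f$ and $\mathsf H_r$ are PPT, so $\mathsf E$ is PPT. Hence $(\mathsf T+\mathsf G)+\mathsf E$ is PPT, and it dominates $\mathsf T$.

*Condition (C2).* The weighted sum is
$$
\mathsf E-w\mathsf G=w(\overline{\mathsf G}-\mathsf G)+\frac{2w}\eta(\mathsf H_r-\mathsf L_r).
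$$
The first term is positive and the second is copositive.

*Condition (C3).* We need $e^{-w}\mathsf G+e\,\mathsf E\preceq\mathsf S-\mathsf T$. By (14),
$$
e^{-w}\mathsf G+e\,\mathsf E\preceq2\eta(e^{-w}+ew)\,\mathsf L_f+\frac{2e^{-w}}\eta\,\mathsf L_r+\frac{2e^{-w}+4ew}\eta\,\mathsf H_r .
$$
Since $w\ge12$, we have $e^{-w}+ew\le3w$. We compare the three coefficients with those in (13).

- The coefficient of $\mathsf L_f$ is at most $6\eta w=\varepsilon/4$.
- The coefficient of $\mathsf H_r$ is at most $12w/\eta=4608\,\ell^2/\varepsilon$.
- The coefficient of $\mathsf L_r$ is $192\,\ell e^{-4\ell}/\varepsilon$. As $\varepsilon^2=4^{-\ell}$, it is at most $\varepsilon/4$ provided that $768\,\ell\,(4e^{-4})^\ell\le1$. This expression decreases for $\ell\ge3$, and at $\ell=3$ it equals $147456\,e^{-12}<0.91$.

Lemma IV.2 now gives (C3), and Theorem III.2 gives $\mathcal Q(\mathcal N_\varepsilon)=0$. ∎

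### C. Construction of channels with asymptotically maximal private capacity

It remains to check that the noise leaves the key almost intact.

**Proposition IV.4.** *For $0<\varepsilon\le1/8$,*
$$
\mathcal P\big((\mathcal F_{K,d})_\varepsilon\big)\ge(1-3\varepsilon)\log K-3h(\varepsilon).
$$

*Proof.* Use the uniform ensemble $\{\Pi_x/d\}$. A measurement of $b_0$ returns $x$ with error probability at most $\varepsilon$. By Fano's inequality,
$$
I(X;B)\ge(1-\varepsilon)\log K-h(\varepsilon).
$$

Let $V_b:A\to B\otimes E_b$, for $b=1,2,3$, dilate the three channels in (11). Put $p=(1-2\varepsilon,\varepsilon,\varepsilon)$. Then $\sum_b\sqrt{p_b}\,V_b$ dilates their mixture, with environment $E=\bigoplus_bE_b$.

Pinch $E$ onto its three summands. Apply the lower bound in (3) to the average state, and the upper bound to each conditional state. This gives
$$
I(X;E)\le\sum_bp_b\,I(X;E_b)+H(p).
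$$
By Lemma II.1, $I(X;E_1)=0$. Each of the other two mutual informations is at most $\log K$. The index $b$ is determined by two indicator bits, each of entropy $h(\varepsilon)$, so $H(p)\le2h(\varepsilon)$. Thus $I(X;E)\le2\varepsilon\log K+2h(\varepsilon)$, and the claim follows. ∎

*Proof of Theorem I.2.* Choose $K=2^{n+1}$ and $\varepsilon=1/(32n)$. Let $d$ be the least power of two with
$$
d\ge K\big(2240\,n\log(32n)\big)^2,
$$
and set $\mathcal M_n=(\mathcal F_{K,d})_\varepsilon$. By (10), condition (12) holds, so $\mathcal Q(\mathcal M_n)=0$.

Since $3h(1/32)<0.61$, Proposition IV.4 gives
$$
\mathcal P(\mathcal M_n)\ge n+1-\frac{3(n+1)}{32n}-0.61>n .
$$
The input and output both have dimension $Kd$, and
$$
\log(Kd)\le2(n+1)+2\log\big(2240\,n\log(32n)\big)+1\le2n+2\log n+2\log\log(32n)+26 .
$$

For large $m$, take $n=\lfloor m/2-\log m-\log\log(16m)-13\rfloor$. As $n\le m/2$, the channel $\mathcal M_n$ has at most $m$ input qubits, so $P_0(m)\ge n$. The upper bound on $P_0(m)$ is (1). ∎

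**Remark IV.5.** The channel $\mathcal M_n$ is not anti-degradable, because its private capacity is positive. To see that it is not PPT, send $K^{-1/2}\sum_x|x\rangle^R|x,0\rangle^A$ and let the receiver measure $B_0$. In each branch of (11), the outcome $0$ has probability $1/d$. In the first branch only $C_{00}$ contributes to this outcome, and it preserves the key coherently. The conditional state on $Rb_0$ therefore has overlap at least $1-2\varepsilon>1/K$ with $\Phi_K$. Such a state is distillable with two-way communication [13].

**Remark IV.6.** By Theorem III.2, any tensor product of the channels $\mathcal M_n$ with one another and with PPT channels has zero quantum capacity. On the other hand, Smith and Yard [4] showed that a sufficiently large $50\%$ erasure channel $\mathcal E$ converts half of any single-use private information into coherent information. Hence $\mathcal Q(\mathcal M_n\otimes\mathcal E)\ge n/2$.

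## V. The limit of exactly private channels

In this section we return to channels whose Choi operator has exactly the form (4). The output shield $B_0$ may have any finite dimension.

**Theorem V.1.** *Let $n\ge1$ and $0<\delta\le1/8$. Every private channel with key dimension $2^n$ and $\mathcal Q\le\delta$ has*
$$
\log d_A\ge2n+\log(1/\delta)-2 .
$$
*There is such a channel with $\log d_A\le2n+\log(1/\delta)+2$.*

This follows from the next two propositions, which together also prove Theorem I.3.

### A. Lower bound for every private channel

Christandl and Ferrara [15] related the distillable entanglement of a private state to the task of distinguishing it from its dephased version by measuring the shield. We use the same connection, with a shield input chosen independently for each key value.

**Proposition V.2.** *Every private channel $\mathcal N$ with key dimension $K\ge2$ and input shield dimension $d$ satisfies*
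$$
\mathcal Q(\mathcal N)\ge\mathcal Q^{(1)}(\mathcal N)\ge\frac{(K-1)\log e}{2(d+K-2)} .
$$

*Proof.* For each key value $x$, draw a basis label $s_x$ of $A_0$, independently and uniformly. Put
$$
M_x=\sqrt d\,\big(\langle s_x|\otimes\mathbb I^{B_0}\big)U_x,\qquad Z_x=M_x^\dagger M_x .
$$
The $Z_x$ are independent, with $\mathbb EZ_x=\mathbb I$ and $Z_x^2=dZ_x$. By (4), the input $K^{-1/2}\sum_x|x\rangle^R|x,s_x\rangle^A$ produces
$$
\rho=\frac1K\sum_{x,y}|xx\rangle\langle yy|^{Rb_0}\otimes M_x\omega M_y^\dagger .
$$
Let $\hat\rho$ be the pinched state, consisting of the terms with $x=y$. It has the same nonzero spectrum as $\rho^B$. Therefore
$$
I(R\rangle B)_\rho=S(\hat\rho)-S(\rho)=D(\rho\|\hat\rho).
$$

Consider the Hermitian observable $O=\sum_{x\ne y}|xx\rangle\langle yy|\otimes M_xM_y^\dagger$. It satisfies $\operatorname{tr}O\hat\rho=0$, and
$$
\operatorname{tr}O\rho=\frac1K\sum_{x\ne y}\operatorname{tr}[Z_yZ_x\omega],\qquad \operatorname{tr}O^2\rho=\frac1K\sum_z\sum_{x,y\ne z}\operatorname{tr}[Z_yZ_zZ_x\omega].
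$$
In the last sum, a term has mean $1$ if $x\ne y$, and mean $d$ if $x=y$. Only the terms with $x=y$ occur in $\operatorname{tr}O^2\hat\rho$. Thus
$$
\mathbb E\operatorname{tr}O\rho=K-1,\qquad \mathbb E\operatorname{tr}O^2\hat\rho\le\mathbb E\operatorname{tr}O^2\rho=(K-1)(d+K-2).
$$

Let $p$ and $q$ be the distributions of the measured eigenvalue of $O$ in $\rho$ and $\hat\rho$, averaged over the labels. Data processing and joint convexity give $D(p\|q)\le\mathcal Q^{(1)}(\mathcal N)$.

Put $p_t=tp+(1-t)q$. Taylor's formula for $t\mapsto D(p_t\|q)$ gives
$$
D(p\|q)=\log e\int_0^1(1-t)\sum_o\frac{(p(o)-q(o))^2}{p_t(o)}\,dt .
$$
By Cauchy–Schwarz, the inner sum is at least
$$
\frac{\big(\sum_oo\,(p(o)-q(o))\big)^2}{\sum_oo^2p_t(o)}\ge\frac{K-1}{d+K-2}.
$$
Integrating over $t$ proves the claim. ∎

### B. A matching construction

The next bound adapts the Hamming-distance count of [5] to the channels $\mathcal F_{K,d}$.

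**Proposition V.3.** *If $d$ is a power of two and $2\le K\le d$, then $\mathcal Q(\mathcal F_{K,d})\le\log\big(1+\frac{K-1}d\big)$.*

*Proof.* Write a pure input to $k$ uses as $\sum_{\mathbf x\in\mathcal X^k}|\mathbf x\rangle\otimes\psi_{\mathbf x}$, with $\psi_{\mathbf x}\in RA_0^k$. Put $p_{\mathbf x}=\|\psi_{\mathbf x}\|^2$, and let $\rho^{RB^k}$ be the output.

Suppose that $\mathbf x$ and $\mathbf y$ differ in $j=j(\mathbf x,\mathbf y)$ positions. By (5), the block $\rho_{\mathbf{xy}}$ is obtained from $|\psi_{\mathbf x}\rangle\langle\psi_{\mathbf y}|$ in two steps:

1. The shields in the $k-j$ agreeing positions are traced out and replaced by $\mathbb I/d$.
2. The matrix entries are permuted and divided by $d^j$.

The partial trace has trace norm, and hence Hilbert–Schmidt norm, at most $\sqrt{p_{\mathbf x}p_{\mathbf y}}$. Therefore $\|\rho_{\mathbf{xy}}\|_2^2\le p_{\mathbf x}p_{\mathbf y}\,d^{-k-j}$.

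Apply (2) with $\sigma=\sum_{\mathbf x}p_{\mathbf x}|\mathbf x\rangle\langle\mathbf x|\otimes\mathbb I/d^k$. This gives
$$
2^{I(R\rangle B^k)}\le\sum_{\mathbf x:\,p_{\mathbf x}>0}\frac{d^k}{p_{\mathbf x}}\sum_{\mathbf y}\|\rho_{\mathbf{xy}}\|_2^2\le\sum_{\mathbf y}p_{\mathbf y}\sum_{\mathbf x}d^{-j(\mathbf x,\mathbf y)}=\Big(1+\frac{K-1}d\Big)^k .
$$
Taking logarithms and dividing by $k$ proves the claim. ∎

*Proof of Theorem V.1.* Let $K=2^n$. If $\mathcal Q\le\delta\le1/8$, then Proposition V.2 gives
$$
d\ge(K-1)\Big(\frac{\log e}{2\delta}-1\Big)\ge\frac K2\cdot\frac1{2\delta}.
$$
Since $d_A=Kd$, this is the stated lower bound.

For the construction, let $d$ be the least power of two with $d\ge K(\log e)/\delta$. Then $K\le d\le4K/\delta$, and Proposition V.3 gives $\mathcal Q(\mathcal F_{K,d})\le\delta$. ∎

## VI. Conclusion and Outlook

A channel with zero quantum capacity can carry asymptotically one private bit for every two input qubits, and no more. An exactly private channel always has positive quantum capacity, and reducing it to $\delta$ costs about $\log(1/\delta)$ further input qubits. With a small amount of noise, $O(\log n)$ further qubits suffice to reach zero.

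*Limitations and open questions:*

- We have shown that $m/2-P_0(m)$ lies between $0$ and $(1+o(1))\log m$. We do not know whether it is bounded.
- Theorem IV.1 shows that noise of order $\sqrt{K/d}\,\log(d/K)$ suffices when $d/K$ is large. We have not determined the true noise threshold, and the constants are not optimized.
- Our results concern unassisted capacities. By Remark IV.5, they do not answer the question in [5] about the separation under two-way classical communication.
- A weighted PPT certificate is not necessary for zero capacity: by Remark IV.6, a large $50\%$ erasure channel has none. We have not determined how the certified class relates to that of [11].
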